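# Necessary and Sufficient Conditions for Uniform Consistency of the Error Density Estimator in Censored Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

When regression responses are right censored, the error density $f$ can be estimated by smoothing the Kaplan–Meier estimator of the residuals with a bandwidth $h$. Zhou, Shi and Zhao gave sufficient conditions for uniform consistency on compact intervals below the upper endpoint of the error law. This paper treats the whole real line, without truncation. Suppose that $f$ is uniformly continuous, that the design has no atoms, and that the censoring variable, on the error scale, is independent of the error and has an upper endpoint at least as large. For an otherwise arbitrary censoring law, we find a deterministic condition that is necessary and sufficient for uniform consistency in probability to hold for every regression estimator with uniform error $O_p(\beta_n)$. If the censoring survival function is comparable to the $\gamma$th power of the error survival function, $\gamma>0$, the condition is $\beta_n/h\to0$ and $nh^{1+\gamma}\to\infty$. Under stronger independence, a regular hazard and a power lower bound on the censoring tail, we also obtain whole-line rates for regression estimators of limited complexity.

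**Keywords:** Censored regression, error density, Kaplan–Meier estimator, uniform consistency, right tail.

**AMS Subject Classification:** 62N02, 62G07.

## §1. Introduction

Consider the model
$$Y_i=m(X_i)+e_i,\qquad i=1,\dots,n,$$
with covariates in $[0,1]$ and centered errors having distribution function $F$ and density $f$. The response $Y_i$ is censored by $C_i$, and the triples $(X_i,e_i,C_i)$ are i.i.d. The data are $X_i$, $\min(Y_i,C_i)$ and $\delta_i=I(Y_i\le C_i)$.

A regression estimator $m_n$ gives residuals $\hat z_i=\min(Y_i,C_i)-m_n(X_i)$. Order them as $\hat z_{(1)}\le\dots\le\hat z_{(n)}$, with uncensored values first in a tie. Put
$$1-\hat F_n(t)=\prod_{i:\,\hat z_{(i)}\le t}\Big(1-\frac{\delta_{(i)}}{n-i+1}\Big)\quad(t<\hat z_{(n)}),\qquad \hat F_n(t)=1\quad(t\ge \hat z_{(n)}).$$
With $h=h(n)$ and $K_h(x)=K(x/h)/h$, the estimator of $f$ is
$$\hat f_n(t)=\int K_h(t-s)\,d\hat F_n(s).\tag{1.1}$$

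This construction is due to Van Keilegom and Veraverbeke [1]. Zhou, Shi and Zhao [2] proved that (1.1) is uniformly consistent on compact intervals below the upper endpoint of $F$. They assume $\sup|m_n-m|=O_p(\beta_n)$, $\beta_n/h\to0$, $nh^2\to\infty$ and a bounded continuous censoring density, among other conditions. Cheng [3] later obtained a law of the iterated logarithm in censored linear regression.

When $m$ is known, (1.1) is the usual Kaplan–Meier kernel estimator, studied by Mielniczuk [4] and Diehl and Stute [5]. Giné and Guillou [6] obtained rates on intervals that grow towards the end of the support. For complete data, $nh/\log n\to\infty$ is the exact condition for uniform consistency on the line (Bertrand-Retali [7]), and Giné, Koltchinskii and Zinn [8] gave exact conditions for weighted norms. Under censoring, the Kaplan–Meier distribution function is consistent up to the last observation (Wang [9]). Its smoothed density need not be, since a few late observations carry large masses. Errors in the residuals can enlarge these masses by reordering censored and uncensored points.

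Our main result, Theorem 3.2, characterizes when $\sup_{t\in\mathbb R}|\hat f_n(t)-f(t)|\to0$ in probability for every $m_n$ of accuracy $O_p(\beta_n)$. It assumes a uniformly continuous $f$, an atomless design, and the independence and endpoint conditions of [2], but no regularity of the censoring law. We know of no earlier characterization of this kind, even for known $m$. The proof compares all possible sets of residuals with two i.i.d. samples and shows that the comparison can be attained.

Section 2 fixes the assumptions. Section 3 proves the characterization, together with a sharp form of the theorem of [2]. Section 4 gives whole-line rates under additional assumptions, which allow $\beta_n$ to be much larger than $h$. Section 5 works out examples.

## §2. Assumptions and Some Notations

Write $d_n=m_n-m$, $\xi_i=C_i-m(X_i)$ and $z_i=\min(e_i,\xi_i)$, so that $\hat z_i=z_i-d_n(X_i)$. Let
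$$S=1-F,\qquad \Gamma(t)=\mathsf P(\xi_1\ge t),\qquad \tau=\inf\{t:F(t)=1\}\le\infty .$$
Below $\tau$, let $\Lambda=-\log S$ and $\lambda=f/S$. The supremum norm is $\|\cdot\|$. A distribution function and its measure share one symbol. The letters $c,C$ denote positive constants not depending on $n$, and $\asymp$ means that a ratio lies between two such constants.

Given numbers $\beta_n\ge0$, we call the sequence $m_n$ *admissible* if the following holds.

**(C1)** $\lim_{M\to\infty}\limsup_n\mathsf P(\|d_n\|>M\beta_n)=0$.

As in [2], nothing else is required of $m_n$. It may depend on the data, and on the true model, in any way. The choice $\beta_n=0$ corresponds to known $m$. Our standing assumptions are these.

**(A1)** $e_1$ and $\xi_1$ are independent, $f$ is bounded and continuous, and $\Gamma(t)>0$ for $t<\tau$.

**(A2)** $h\to0$ and $\beta_n\to0$.

**(A3)** $K$ is a probability density that vanishes outside $[-1,1]$ and whose restriction to $[-1,1]$ is continuous.

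Let $H^u(t)=\mathsf P(z_1\le t,\delta_1=1)$ and $\overline H{}^u(t)=\mathsf P(z_1>t,\delta_1=1)$. Then $dH^u=\Gamma\,dF$, and $\overline H{}^u>0$ below $\tau$. For real $b$, shift only the censored points by setting
$$z_i^b=z_i-b(1-\delta_i),\qquad R_b(t)=\mathsf P(z_1^b\ge t).$$
On $(-\infty,\tau)$ define
$$\Lambda_b(t)=\int_{-\infty}^t\frac{dH^u}{R_b},\qquad S_b=\exp(-\Lambda_b),\qquad \Gamma_b=\frac{R_b}{S_{-b}},\qquad dQ_b=\frac{dH^u}{\Gamma_b}.$$
Thus $R_0=S\Gamma$, $S_0=S$, $\Gamma_0=\Gamma$ and $Q_0=F$. The opposite signs in $\Gamma_b$ are intended: $1/(n\Gamma_b(t))$ will approximate the largest mass that perturbation can give to an uncensored point at $t$.

For $b\ge0$ we have $R_b\ge\overline H{}^u$ and
$$R_0(t+b)\le R_b(t)\le R_0(t)\le R_{-b}(t)\le R_0(t-b).\tag{2.1}$$
Hence $S_b\le S\le S_{-b}$ and $\Gamma_b\le\Gamma$. Moreover, *$\Gamma_b$ is nonincreasing for $b\ge0$*. Indeed, it is the product of $S_b/S_{-b}$, which is nonincreasing by (2.1), and $R_b/S_b$, whose differential is $(dR_b+dH^u)/S_b\le0$.

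We can now state the criterion. Its first part is

**(B1)** $nh/\log n\to\infty$ and $\beta_n/h\to0$.

For $\varepsilon,M>0$ put $b=M\beta_n$. Let $t_n$ be the first point below $\tau$ at which $S_{-b}(t_n)=\varepsilon h$, if there is one.

**(B2)** For all $\varepsilon,M>0$, the point $t_n$ exists for large $n$, and $nh\,\Gamma_b(t_n)\to\infty$.

Since $S(t_n)\le\varepsilon h$, we then have $t_n\to\tau$. For $T<\tau$, let $\mathcal J_n(T)$ consist of the nonempty intervals $(jh,(j+1)h]\cap(T,t_n]$, $j\in\mathbb Z$. For $J=(s,r]$ in this family, put
$$q_J=Q_b(J)/h,\qquad a_J=nh\,\Gamma_b(r).$$

**(B3)** For all $\varepsilon,M>0$ there is $T<\tau$ such that
$$\sum_{J\in\mathcal J_n(T)}\Big(\frac{q_J}{\varepsilon}\Big)^{\varepsilon a_J}\to0 .\tag{2.2}$$

These conditions involve only $F$, $\Gamma$, $h$ and $\beta_n$.

For the proofs, let $u_1<\dots<u_\ell$ be the uncensored $z_i$, and let $U$ be their counting measure. Put
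$$N_b(t)=\sum_{i=1}^n I(z_i^b\ge t),\qquad S_{n,b}(t)=\prod_{u_k\le t}\Big(1-\frac1{N_b(u_k)}\Big),\qquad W_{n,b}(J)=\frac1n\sum_{u_k\in J}\frac1{\Gamma_b(u_k)}.$$
Note that $W_{n,b}(J)$ is a sum of $n$ i.i.d. terms and has mean $Q_b(J)$. Since $u_\ell\to\tau$ in probability, every admissible sequence satisfies
$$\mathsf P(\hat z_{(n)}>T)\to1\qquad\text{for each }T<\tau.\tag{2.3}$$

## §3. Uniform Consistency of the Estimator

Two lemmas prepare the theorems. The first applies the standard martingale method for product-limit estimators [10] to the shifted sample.

**Lemma 3.1** Assume (A1). Let $b\in\mathbb R$, $t<\tau$ and $0<x\le1/2$. With probability at least $1-9/(x^2nR_b(t))$,
$$\sup_{s\le t}\Big|\frac{N_b(s)}{nR_b(s)}-1\Big|\le x\qquad\text{and}\qquad\sup_{s\le t}\Big|\frac{S_{n,b}(s)}{S_b(s)}-1\Big|\le x.$$

**Proof** The process $N_b/(nR_b)$ is a martingale with mean one and variance at most $1/(nR_b(t))$ at $t$. By Doob's inequality, the first bound fails with probability at most $1/(x^2nR_b(t))$.

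Because the pairs $(z_i^b,\delta_i)$ are i.i.d., $d\mathcal M=dU-N_b\,d\Lambda_b$ defines a martingale with predictable variation $\int N_b\,d\Lambda_b$. As long as $N_b>0$, the ratio $\rho=S_{n,b}/S_b$ satisfies $d\rho=-\rho(s-)\,d\mathcal M/N_b$. Set
$$Z(s)=\int_{-\infty}^s I\{\rho(u-)\le2,\ N_b(u)\ge nR_b(u)/2\}\frac{\rho(u-)}{N_b(u)}\,d\mathcal M(u).$$
Since $R_b(u)\ge R_b(t)+H^u(t)-H^u(u)$ for $u\le t$,
$$\mathsf EZ(t)^2\le\frac8n\int_{-\infty}^t\frac{dH^u}{R_b^2}\le\frac8{nR_b(t)}.$$
So $\sup_{s\le t}|Z(s)|\le x$ except with probability $8/(x^2nR_b(t))$. Suppose this and the first bound both hold. Then $\rho=1-Z$ up to and including the first time that $\rho$ exceeds $2$. Hence there is no such time in $(-\infty,t]$, and the second bound follows. □

Let $\hat N_k$ be the number of residuals ranked at or after the $k$th uncensored residual. Put
$$w_k=\frac1{\hat N_k}\prod_{j<k}\Big(1-\frac1{\hat N_j}\Big),\qquad w_*=\prod_{j\le\ell}\Big(1-\frac1{\hat N_j}\Big).$$
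The measure $\hat F_n$ consists of masses $w_k$ at the ordered uncensored residuals and a mass $w_*$ at $\hat z_{(n)}$. Let $\nu_n$ be the measure with mass $w_k$ at $u_k$, $k\le\ell$.

**Lemma 3.2** Assume (A1) and fix $b\ge0$. The following hold almost surely.

(i) If $\|d_n\|\le b/2$, the $k$th uncensored residual lies within $b/2$ of $u_k$, and
$$\frac{S_{n,b}(u_k-)}{N_{-b}(u_k)}\le w_k\le\frac{S_{n,-b}(u_k-)}{N_b(u_k)},\qquad w_*+\nu_n(t,\infty)\le S_{n,-b}(t)\quad\text{for all }t.\tag{3.1}$$

(ii) Suppose the $X_i$ are distinct, and let $s$ be a possibly random point. Define $m_n^{s,b}=m+d_n$ by taking $d_n(X_i)=b$ for uncensored $z_i\le s$, $d_n(X_i)=-b$ for uncensored $z_i>s$, and $d_n=0$ elsewhere. For this choice $w_*+\nu_n(s,\infty)=S_{n,-b}(s)$, and for $r>s$,
$$\nu_n(s,r]=S_{n,-b}(s)\Big\{1-\prod_{s<u_k\le r}\Big(1-\frac1{N_b(u_k)}\Big)\Big\}.\tag{3.2}$$

**Proof** Almost surely, no censored $z_i$ equals any $u_k\pm b$.

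(i) Moving each number of a list by at most $b/2$ moves each order statistic by at most $b/2$. A censored point with $z_i>u_k+b$ is therefore ranked after the $k$th uncensored residual, and one with $z_i<u_k-b$ is ranked before it. The uncensored points contribute $\ell-k+1$ to each of $\hat N_k$ and $N_{\pm b}(u_k)$. Thus $N_b(u_k)\le\hat N_k\le N_{-b}(u_k)$, which gives (3.1).

(ii) The uncensored points keep their order. We have $\hat N_k=N_{-b}(u_k)$ for $u_k\le s$ and $\hat N_k=N_b(u_k)$ for $u_k>s$. Both identities follow by telescoping. □

The first theorem contains Theorem 3.1 of [2] and identifies which of its rate conditions are needed.

**Theorem 3.1** Assume (A1)–(A3). Let $D$ be a compact interval in $(-\infty,\tau)$. If $f$ is uniformly continuous, $D$ may also be $(-\infty,T]$ with $T<\tau$. Under (B1),
$$\sup_{t\in D}|\hat f_n(t)-f(t)|=o_p(1)\quad\text{for every admissible }m_n.\tag{3.3}$$
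Conversely, if $X_1$ has no atoms and $f$ is positive at some interior point of $D$, then (3.3) implies (B1).

**Proof** *Sufficiency.* Fix $M$, put $b=M\beta_n$, and choose $T'\in(\sup D,\tau)$. By (C1), it is enough to work on the event $\|d_n\|\le b/2$.

On $(-\infty,T']$ the functions $R_{\pm b}$ are bounded below by $\overline H{}^u(T')$. Also $\int|R_{\pm b}-R_0|\,dt\le b$, and $H^u$ has a bounded density. Hence
$$\int_{-\infty}^{T'}\Big|\frac1{R_{\pm b}}-\frac1{R_0}\Big|\,dH^u\le Cb.$$
On this half-line, therefore, $|S_{\pm b}-S|\le Cb$, and $Q_{\pm b}-F$ has total variation at most $Cb=o(h)$. By Lemma 3.1 and (3.1),
$$(1+o_p(1))W_{n,-b}(J)\le\nu_n(J)\le(1+o_p(1))W_{n,b}(J)\tag{3.4}$$
uniformly over Borel sets $J\subset(-\infty,T']$.

For either sign, cut $(-\infty,T']$ into $O(n)$ intervals of $Q_{\pm b}$-mass at most $1/n$. Any subinterval of length at most $3h$ lies between two unions of consecutive pieces, whose masses are $O(h)$ and differ by at most $2/n$. The summands of $W_{n,\pm b}$ are at most $C/n$ here. For each of the $O(n^2)$ such unions $B$, Bernstein's inequality gives
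$$\mathsf P\big(|W_{n,\pm b}(B)-Q_{\pm b}(B)|>xh\big)\le2\exp(-cx^2nh),\qquad0<x\le1.$$
By (B1) and (3.4), $\nu_n(J)-F(J)=o_p(h)$ uniformly over intervals $J\subset(-\infty,T']$ of length at most $3h$.

Passing from $\nu_n$ to $\hat F_n$ moves each atom by $o(h)$, and $w_*$ may be ignored by (2.3). Thus $\hat F_n(J)-F(J)=o_p(h)$ uniformly over subintervals $J$ of $[t-h,t+h]$, $t\in D$. Approximating $K$ uniformly by step functions gives $\sup_D|\hat f_n-K_h*f|=o_p(1)$. Finally, $K_h*f\to f$ uniformly on $D$.

*Necessity.* Take a nondegenerate compact interval $D_0\subset D$ on which $f\ge c_0>0$, and fix $s_0\in D_0$.

Suppose $\beta_n\ge ch$ along a subsequence. Use $m_n^{s_0,2h}$ along it and $m$ otherwise. This sequence is admissible. Along the subsequence no uncensored residual lies in $[s_0-h,s_0+h]$, so $\hat f_n(s_0)=0$ with probability tending to one. Hence $\beta_n/h\to0$.

Now take $m_n=m$. The same interval contains no $u_k$ with probability at least $(1-2\|f\|h)^n$. This forces $nh\to\infty$.

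It remains to exclude $nh\le L\log n$ along a subsequence. We use the usual chi-square bound for a mixture of alternatives (see [11]). For large $n$ in the subsequence, choose $k\ge n^{3/4}$ points $s_j\in D_0$ more than $2h$ apart. Let $A_j=\{(z,\delta):\delta=1,\ |z-s_j|\le h\}$, which has probability $p_j\le2\|f\|h$. Fix $\eta\in(0,1)$ with $2\|f\|L\eta^2\le1/2$. Under $\mathsf P_j$, let the pairs $(z_i,\delta_i)$ be i.i.d. with density $1+\eta(I_{A_j}-p_j)$ relative to their true law. The likelihood ratios $L_j$ satisfy
$$\mathsf EL_j^2\le\exp(n\eta^2p_j)\le n^{1/2},\qquad\mathsf EL_jL_l=(1-\eta^2p_jp_l)^n\le1\quad(j\ne l).$$
So $\mathsf E(k^{-1}\sum_jL_j-1)^2\le n^{-1/4}$, and the total variation distance between $k^{-1}\sum_j\mathsf P_j$ and the true law tends to zero.

Put $V_j=\int K_h(s_j-u)\,dW_{n,0}(u)$. By (3.3) and (3.4) with $b=0$, we have $\max_j|V_j-f(s_j)|=o_p(1)$ under the true law, and hence under the mixture. Under $\mathsf P_j$, however, $V_j$ has mean $(1+\eta)f(s_j)+o(1)$ and variance $O(1/(nh))$, uniformly in $j$. This is a contradiction. □

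We turn to the whole line. The kernel is bounded below on some interval. Covering by translates gives a constant $\kappa$ such that, for every interval $J$ of length at most $h$, including a single point,
$$\hat F_n(J)\le\kappa h\sup\{\hat f_n(t):\operatorname{dist}(t,J)\le h\}.\tag{3.5}$$

**Theorem 3.2** Assume (A1)–(A3), that $f$ is uniformly continuous, and that $X_1$ has no atoms. Then
$$\sup_{t\in\mathbb R}|\hat f_n(t)-f(t)|=o_p(1)\quad\text{for every admissible }m_n\tag{3.6}$$
if and only if (B1), (B2) and (B3) hold. The condition on $X_1$ is not needed for sufficiency, or when $\beta_n\equiv0$.

**Proof** Since $f$ is a uniformly continuous density, $\sup_{t\ge T}f(t)\to0$ as $T\uparrow\tau$. Throughout, fix $\varepsilon,M>0$ and put $b=M\beta_n$.

Whenever (B2) holds, $nR_{-b}(t_n)\ge nR_b(t_n)=\varepsilon nh\Gamma_b(t_n)\to\infty$. Lemma 3.1 then shows that, with probability tending to one,
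$$\frac12\le\frac{S_{n,-b}}{S_{-b}}\le2,\qquad\frac12\le\frac{N_b}{nR_b}\le2\qquad\text{on }(-\infty,t_n].\tag{3.7}$$

*Sufficiency.* Take $T$ from (B3). For large $n$, (2.2) implies $q_J\le\varepsilon$ for all $J\in\mathcal J_n(T)$. By Chernoff's bound, a sum of independent $[0,v]$-valued variables with total mean $\mu$ reaches $x\ge\mu$ with probability at most $(3\mu/x)^{x/v}$. Since $\Gamma_b$ is nonincreasing, this applies to $W_{n,b}(J)$ with $v=h/a_J$. Hence
$$\mathsf P\Big(\max_JW_{n,b}(J)\ge3\varepsilon h\Big)\le\sum_J(q_J/\varepsilon)^{3\varepsilon a_J}\to0.$$
On $\{\|d_n\|\le b/2\}$, outside an event of vanishing probability, (3.1) and (3.7) now give
$$\max_J\nu_n(J)\le12\varepsilon h,\qquad w_*+\nu_n(t_n,\infty)\le2\varepsilon h.$$

Choose $T'\in(T,\tau)$ with $f\le\varepsilon$ on $[T',\infty)$, and let $t\ge T'$. For large $n$, the masses $w_k$ contributing to $\hat f_n(t)$ have $u_k\in[t-2h,t+2h]\subset(T,\infty)$. This interval meets at most five members of $\mathcal J_n(T)$. Therefore
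$$\sup_{t\ge T'}|\hat f_n(t)-f(t)|\le(62\|K\|+1)\varepsilon .$$
Theorem 3.1 covers $(-\infty,T']$. As $\varepsilon$ and $M$ are arbitrary, (3.6) follows.

*Necessity.* Assume (3.6). Theorem 3.1 gives (B1). By (3.5), for each $x>0$ there is $T(x)<\tau$ such that every admissible sequence satisfies
$$\mathsf P\big(\hat F_n(J)\ge xh\text{ for some interval }J\subset(T(x),\infty)\text{ of length}\le h\big)\to0.\tag{3.8}$$

*Step 1: (B2) holds.* Fix $L\ge144$ and choose $s_n$ with $n\overline H{}^u(s_n)=L$. Then $s_n\to\tau$ and $nR_{-b}(s_n)\ge L$. By Lemma 3.1 and Markov's inequality, with probability at least $1/2$,
$$S_{n,-b}(s_n)\ge S_{-b}(s_n)/2\qquad\text{and}\qquad U(s_n,\infty)\le4L.$$
Use the admissible sequence $m_n^{s_n,b}$. By Lemma 3.2(ii), on this event either $w_*$ or some $w_k$ with $u_k>s_n$ is at least $S_{-b}(s_n)/(8L+2)$. So (2.3) and (3.8) force $S_{-b}(s_n)=o(h)$.

For large $n$, then, $t_n$ exists and $t_n\le s_n$. It follows that
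$$\varepsilon nh\Gamma_b(t_n)=nR_b(t_n)\ge n\overline H{}^u(s_n)=L.$$
Since $L$ is arbitrary, (B2) holds, and so does (3.7).

*Step 2: the weighted sums are small.* Put $\eta=\varepsilon/12$ and $T=T(\eta/8)$. We claim that
$$\mathsf P\Big(\max_{J\in\mathcal J_n(T)}W_{n,b}(J)\ge\eta h\Big)\to0.\tag{3.9}$$
On the event in (3.9), let $J=(s,r]$ be the first interval with $W_{n,b}(J)\ge\eta h$, and use $m_n^{s,b}$. Otherwise use $m$. This sequence is admissible. If (3.7) also holds, then
$$\sum_{u_k\in J}\frac1{N_b(u_k)}\ge\frac{W_{n,b}(J)}{2S_{-b}(s)}\ge\frac{\eta h}{2S_{-b}(s)}.$$
For $x_k\in[0,1]$ we have $1-\prod(1-x_k)\ge\frac12\min(1,\sum x_k)$. Since $S_{-b}(s)\ge\varepsilon h$, (3.2) gives
$$\nu_n(J)\ge\tfrac14\min\{S_{-b}(s),\eta h/2\}=\eta h/8.$$
The measure $\hat F_n$ places this mass in $J+b\subset(T,\infty)$. So (3.9) follows from (3.8).

*Step 3: (B3) holds.* We have $a_J\ge a_*:=nh\Gamma_b(t_n)\to\infty$. The variable $W_{n,b}(J)/h$ has mean $q_J$ and variance at most $q_J/a_J$. If $q_J>2\eta$, it is below $\eta$ with probability at most $2/(\eta a_*)$. Hence (3.9) implies $\max_Jq_J\le2\eta=\varepsilon/6$ for large $n$.

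Call $J=(s,r]$ *steep* if $\Gamma_b(s)>2\Gamma_b(r)$, and *flat* otherwise. As we pass through the steep intervals from right to left, $a_J$ at least doubles each time, because $\Gamma_b$ is nonincreasing. Their contribution to (2.2) is thus at most $\sum_{i\ge0}6^{-\varepsilon2^ia_*}\to0$.

For flat $J$ we have $W_{n,b}(J)\ge hU(J)/(2a_J)$. Let $k_J=\lceil2\eta a_J\rceil$, so that $k_J\le3\eta a_J\le n$ for large $n$. By (3.9), with probability tending to one, $U(J)<k_J$ for all flat $J$. Mallows' inequality [12] states that multinomial counts $U_j$ satisfy $\mathsf P(U_j\le x_j\text{ for all }j)\le\prod_j\mathsf P(U_j\le x_j)$. It follows that
$$\sum_{J\text{ flat}}\mathsf P(U(J)\ge k_J)\to0.$$

Now $U(J)$ is binomial with mean $nH^u(J)\ge a_Jq_J$. Form $k_J$ disjoint groups of trials, each of size at least $n/(2k_J)$, and require a success in each group. This gives
$$\mathsf P(U(J)\ge k_J)\ge\Big\{1-\exp\Big(-\frac{q_J}{6\eta}\Big)\Big\}^{k_J}\ge\Big(\frac{q_J}{12\eta}\Big)^{k_J}\ge\Big(\frac{q_J}{\varepsilon}\Big)^{\varepsilon a_J}.$$
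So the flat intervals also contribute $o(1)$ to (2.2), and (B3) holds.

Distinctness of the $X_i$ was used only to construct $m_n^{s,b}$ with $b>0$. This proves the last assertion. □

The necessity of (B2) and (B3) refers to the convention, also used in [2], that the leftover mass $w_*$ is kept. The sufficiency proof applies unchanged if $w_*$ is discarded.

## §4. Rates of Convergence on the Whole Line

The condition $\beta_n/h\to0$ cannot be avoided if (C1) is all that is known about $m_n$. It can be removed with more structure, as Devroye et al. [13] found for $L_1$ consistency with complete data. We use the following assumptions.

**(C2)** With probability tending to one, $m_n$ belongs to a nonrandom class $\mathcal G_n$. The sets $\{(x,y):y-g(x)\ge t\}$, $g\in\mathcal G_n$, $t\in\mathbb R$, have VC dimension at most $V_n$, where $V_n\ge1$ and $\alpha_n:=V_n\log n/n\to0$. The usual measurability of suprema over $\mathcal G_n$ is assumed.

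**(A4)** $e_1$ is independent of $(X_1,C_1)$, and $\tau=\infty$. The hazard $\lambda$ is Lipschitz, and $\mathbb R$ splits into finitely many intervals on which it is monotone. Also $\Gamma\ge cS^\gamma$ for some $\gamma\ge0$.

A linear model or series estimator with $p_n$ coefficients has $V_n\le p_n+2$. An estimator computed from an independent sample is covered with $V_n=1$, by conditioning on that sample. Normal, logistic and Laplace errors satisfy the conditions on $\lambda$.

**Theorem 4.1** Assume (C1), (C2) and (A1)–(A4). Let $K$ have bounded variation, and let $(h+\beta_n)\sqrt{\log n}=O(1)$. Then
$$\|\hat f_n-K_h*f\|=O_p\Big(\sqrt{\frac{\alpha_n}{h}}+\frac{\alpha_n^{1/(1+\gamma)}}{h}+\beta_n\Big).\tag{4.1}$$
If also $\Gamma\le CS^\gamma$ and $hV_n(\log n)^{3/2}\to0$, the middle term is attained up to a factor $V_n\log n$, in the sense that
$$\frac{\alpha_n^{1/(1+\gamma)}}{hV_n\log n}=O_p\big(\|\hat f_n-f\|\big).\tag{4.2}$$

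**Proof** Fix $M$, put $b=M\beta_n$, and work on $\{\|d_n\|\le b,\ m_n\in\mathcal G_n\}$. Write $\alpha=\alpha_n$. Let $v=A\alpha^{1/(1+\gamma)}$, with $A\ge1$ to be chosen, and let $S(\sigma)=v$. Until $A$ is chosen, constants do not depend on it.

Since $\lambda$ is nonnegative and Lipschitz, $\lambda^2\le C\Lambda$. Also $\Lambda(\sigma)\le\log n$. Therefore
$$h\lambda(t+x)\le C,\qquad S(t+x)\asymp S(t)\qquad(t\le\sigma,\ |x|\le3h+b).\tag{4.3}$$

*Step 1: a fixed perturbation.* For nonrandom $d$ with $\|d\|\le b$, let
$$R^d(t)=\mathsf P(z_1-d(X_1)\ge t),\qquad H^d(t)=\mathsf P(z_1-d(X_1)\le t,\ \delta_1=1).$$
By independence, $dH^d=\lambda^dR^d\,dt$, where
$$\lambda^d(t)=\frac{\mathsf E[f(t+d(X_1))I\{\xi_1\ge t+d(X_1)\}]}{\mathsf E[S(t+d(X_1))I\{\xi_1\ge t+d(X_1)\}]}.$$
This formula is familiar from censored linear regression [14]. It shows that $\lambda^d(t)$ is an average of values of $\lambda$ on $[t-b,t+b]$. In particular $|\lambda^d-\lambda|\le Cb$.

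Put $\Lambda^d(t)=\int_{-\infty}^t\lambda^d$ and $S^d=1-F^d=\exp(-\Lambda^d)$. By Fubini's theorem, $|\Lambda^d(t)-\Lambda(t)|$ is at most $2b$ times the variation of $\lambda$ on $(-\infty,t+b]$. Piecewise monotonicity bounds this by $Cb(1+\sqrt{\Lambda(t)})$. Also $R^d(t)\ge R_0(t+b)$. Consequently, on $(-\infty,\sigma+h]$,
$$S^d\asymp S,\qquad|\lambda^dS^d-f|\le Cb(1+\Lambda)S\le Cb,\qquad R^d\ge cS^{1+\gamma}.\tag{4.4}$$

*Step 2: uniform empirical bounds.* We use Vapnik's relative deviation inequality, in the two-sided form proved in [15]. If a class of sets has at most $\Pi$ traces on any $2n$ points, then with probability at least $1-2/n$ the empirical measure $\mathsf P_n$ satisfies, for all $B$ in the class,
$$|\mathsf P_nB-\mathsf PB|\le2\sqrt{a\,\mathsf PB}+4a,\qquad a=n^{-1}\log(4n\Pi).$$
Apply this to the sets $\{z-d(x)\ge t\}$ and $\{z-d(x)\in J,\ \delta=1\}$, where $m+d\in\mathcal G_n$ and $J$ is an interval. Sauer's lemma gives $a\le C\alpha$.

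We may now take $d=d_n$. Write $R,H$ for $R^d,H^d$ and $\hat R,\hat H$ for their empirical versions. Put $d\hat\Lambda=d\hat H/\hat R$ and $\psi=(\alpha/R)^{1/2}$. By (4.3) and (4.4), a large fixed $A$ makes $\psi$ as small as we wish on $(-\infty,\sigma+h]$. There $|\hat R/R-1|\le C\psi\le1/2$. In particular $\hat z_{(n)}>\sigma$.

Let $J\subset(-\infty,t]$ be an interval, where $t\le\sigma$, and put $\theta=\min\{1,\Lambda^d(J)\}$. For $y>0$, the set $J_y=J\cap\{R<1/y\}$ is an interval with $H(J_y)\le\theta/y$. Hence
$$\Big|\int_J\frac{d(\hat H-H)}R\Big|\le\int_0^{1/R(t)}|(\hat H-H)(J_y)|\,dy\le C\{\psi(t)\sqrt\theta+\psi(t)^2\},$$
$$\int_J\frac{\psi}{R}\,d\hat H\le C\sqrt\alpha\int_0^{1/R(t)}\sqrt y\,\Big(\frac\theta y+\alpha\Big)dy\le C\{\psi(t)\theta+\psi(t)^3\}.$$
Since $|1/\hat R-1/R|\le C\psi/R$, these give
$$|\hat\Lambda(J)-\Lambda^d(J)|\le C\{\psi(t)\sqrt\theta+\psi(t)^2\}.$$
Taking $J=\{t\}$ bounds the jump of $\hat\Lambda$ at $t$ by $C\psi(t)^2\le1/2$. The sum of squared jumps up to $t$ is then at most $C\psi(t)\int_{(-\infty,t]}(\psi/R)\,d\hat H\le C\psi(t)^2$. With $\hat S=1-\hat F_n$ and $J=(s,t]$, where $s=-\infty$ is allowed, we obtain
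$$\Big|\log\frac{\hat S(t)}{\hat S(s)}+\Lambda^d(J)\Big|\le C\{\psi(t)\sqrt\theta+\psi(t)^2\}.\tag{4.5}$$
In particular $|\hat S/S^d-1|\le C\psi\le1/2$ on $(-\infty,\sigma]$.

*Step 3: short intervals.* Let $J=(s,t]$ have length at most $3h$, with $t\le\sigma$. Then $\theta\le Ch(1+\lambda(t))$. Write $\hat F_n(J)=\hat S(s)\{1-\hat S(t)/\hat S(s)\}$, and likewise for $F^d(J)$. By (4.3)–(4.5),
$$|\hat F_n(J)-F^d(J)|\le CS(t)\{\psi(t)\sqrt\theta+\psi(t)^2\}\le C\Big\{\sqrt{\alpha h(1+\lambda(t))S(t)^{1-\gamma}}+\alpha S(t)^{-\gamma}\Big\}.$$
The last term in braces is at most $v$. If $\gamma<1$, the square root is $O(\sqrt{\alpha h})$, because $\lambda^2\le C\Lambda$. If $\gamma\ge1$, it is $O(v)$ by (4.3).

Both $\hat F_n$ and $F$ have mass $O(v)$ beyond $\sigma$. Together with (4.4), this gives
$$|\hat F_n(J)-F(J)|\le C(\sqrt{\alpha h}+v+bh)$$
for all intervals $(s,t]$ of length at most $3h$. By taking limits, it holds for all intervals of length at most $2h$. A kernel of bounded variation is a finite signed mixture of indicators of subintervals of $[-1,1]$. This proves (4.1).

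*Step 4: the lower bound.* If $\Gamma\le CS^\gamma$, then $R(\sigma)\le R_0(\sigma-b)\le C\alpha$. So the mass $\hat S(\sigma)\ge cv$ is carried by at most $n\hat R(\sigma)\le CV_n\log n$ points. By (3.5),
$$\sup_{t\ge\sigma-h}\hat f_n(t)\ge\frac{cv}{hV_n\log n}.$$
On the same half-line, $f\le CS\sqrt\Lambda\le Cv\sqrt{\log n}$, which is of smaller order. This proves (4.2). □

Under the assumptions for (4.1), whole-line consistency thus holds whenever $nh^{1+\gamma}/(V_n\log n)\to\infty$, even if $\beta_n$ is as large as $(\log n)^{-1/2}$.

## §5. Examples

The first two corollaries evaluate the criterion of Theorem 3.2. They use two simple bounds. By (2.1), for $b\ge0$,
$$0\le\Lambda(t)-\Lambda_{-b}(t)\le\int_{-\infty}^t\Big(\frac{R_0(s-b)}{R_0(s)}-1\Big)\lambda(s)\,ds.\tag{5.1}$$
Next, suppose that (B2) holds and $\Gamma\le C\Gamma_b$ on $(-\infty,t_n]$. Then $Q_b\le CF$ there, so we can choose $T$ with all $q_J\le\varepsilon/2$. For large $n$,
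$$\sum_J(q_J/\varepsilon)^{\varepsilon a_J}\le\frac Ch\sum_JF(J)\,2^{-\varepsilon a_J}.\tag{5.2}$$

**Corollary 5.1** In the setting of Theorem 3.2, let $\Gamma\asymp S^\gamma$ on $(-\infty,\tau)$. If $\gamma>0$, then (3.6) holds if and only if
$$\beta_n/h\to0\qquad\text{and}\qquad nh^{1+\gamma}\to\infty .$$
If $\gamma=0$, it holds if and only if (B1) does.

**Proof** We may assume $\beta_n=o(h)$. Since $S$ is Lipschitz, (2.1) gives $R_{\pm b}\asymp S^{1+\gamma}$ on $\{S\ge\varepsilon h/2\}$.

Consider a band $\{v/2\le S\le v\}$ with $v\ge\varepsilon h/2$ and left endpoint $s_1$. The integral of $R_0(s-b)-R_0(s)$ over it is at most $bR_0(s_1-b)\le Cbv^{1+\gamma}$. Also $\lambda\le2\|f\|/v$ on the band, so it contributes at most $Cb/v$ to (5.1). Summing over $v=1,1/2,\dots$ shows that $S_{-b}/S\to1$ uniformly on $\{S\ge\varepsilon h/2\}$.

Thus $t_n$ exists for large $n$, $S(t_n)\sim\varepsilon h$, and $\Gamma_b\asymp S^\gamma$ on $(-\infty,t_n]$. So (B2) is equivalent to $nh^{1+\gamma}\to\infty$. On each $J$, the function $S$ varies by a bounded factor. Under (B2), the right side of (5.2) is therefore at most
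$$\frac Ch\int_0^1 2^{-cnhv^\gamma}\,dv.$$
For $\gamma>0$ this is $O((nh^{1+\gamma})^{-1/\gamma})$, and $nh^{1+\gamma}\to\infty$ also implies $nh/\log n\to\infty$. For $\gamma=0$ it tends to zero under (B1). □

When $\gamma>0$, no logarithm appears in the bandwidth condition, unlike the complete-data case. The next example corresponds to log-logistic lifetimes with Weibull censoring. For $\rho>1$, it shows that the accuracy $\beta_n=o(h)$ that suffices on compact intervals can fail on the line, even when the bandwidth is adequate for known $m$.

**Corollary 5.2** In the setting of Theorem 3.2, let $S(t)=1/(1+\mathrm e^t)$ and $\Gamma(t)=\exp(-\mathrm e^{\rho t})$, $\rho>0$. Then (3.6) holds if and only if
$$h^\rho\log n\to\infty\qquad\text{and}\qquad\beta_n=o\big(h^{\max(1,\rho)}\big).$$

**Proof** Assume the two conditions. Uniformly on $\{S\ge\varepsilon h/2\}$,
$$\log\frac{R_0(t-b)}{R_0(t+b)}\le Cb(1+\mathrm e^{\rho t})\to0.$$
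Since $\lambda\le1$, the right side of (5.1) is at most $Cb\{\log(1/h)+h^{-\rho}\}\to0$ on this set. So $S_{-b}/S\to1$ and $\Gamma_b/\Gamma\to1$ there, and the set contains $t_n$ for large $n$. It follows that
$$nh\Gamma_b(t_n)\ge\tfrac12nh\exp\{-(2/(\varepsilon h))^\rho\}=n^{1-o(1)}.$$
This gives (B2), and (5.2) gives (B3). Condition (B1) is immediate.

Conversely, assume (B1) and (B2). From $S(t_n)\le\varepsilon h$ and $\Gamma_b\le\Gamma$ we get $(1/(\varepsilon h)-1)^\rho\le\log n$ for large $n$. As $\varepsilon$ is arbitrary, $h^\rho\log n\to\infty$.

It remains to show $\beta_n=o(h^\rho)$. For $0<b\le1$, define $s_b$ by $\mathrm e^{\rho s_b}=1/b$. The event $\{e_1\ge t,\ \xi_1\ge t-b\}$ implies $z_1^{-b}\ge t$. Hence
$$\frac{R_0(t)}{R_{-b}(t)}\le\frac{\Gamma(t)}{\Gamma(t-b)}\le\exp\{-c\,\mathrm e^{\rho(t-s_b)}\}.$$
Since $d\Lambda_{-b}=(R_0/R_{-b})\lambda\,dt$, this yields $\Lambda_{-b}(\infty)\le\Lambda(s_b)+C$. So $S_{-b}\ge cb^{1/\rho}$ everywhere. The existence of $t_n$ for $M=1$ and every $\varepsilon$ now forces $\beta_n^{1/\rho}=o(h)$. □

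Finally, Theorem 4.1 determines how much censoring of power type is compatible with the classical uniform rate at the classical bandwidth.

**Corollary 5.3** Assume (C1), (C2) and (A1)–(A4), with $V_n$ bounded and $\beta_n=O((\log n/n)^{2/5})$. Let $f''$ be bounded, let $K$ be symmetric and of bounded variation, and take $h=(\log n/n)^{1/5}$. If $\gamma\le2/3$, then
$$\sup_{t\in\mathbb R}|\hat f_n(t)-f(t)|=O_p\big((\log n/n)^{2/5}\big).$$
If $\Gamma\asymp S^\gamma$ with $\gamma>2/3$, this bound fails for every such $m_n$.

**Proof** We have $\|K_h*f-f\|=O(h^2)$ and $\alpha_n\asymp\log n/n$. The inequality $1/(1+\gamma)-1/5\ge2/5$ holds exactly when $\gamma\le2/3$. Apply (4.1) in the first case and (4.2) in the second. □

In the proportional hazards model $\Gamma=S^\gamma$, the censoring probability is $\gamma/(1+\gamma)$, so the threshold is 40% censoring. The exponent $1/(1+\gamma)$ also appears in the rates of Chen and Lo [16] for the Kaplan–Meier distribution function. The model simulated in [2] has a linear mean, normal errors and exponential censoring times, and satisfies (A4) for every $\gamma>0$. Corollary 5.3 therefore gives the classical rate on the whole line in that model, for any $\sqrt n$-consistent estimator of the coefficients.
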